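\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bs{x}}\newcommand{\y}{\bs{y}}\newcommand{\z}{\bs{z}}
\newcommand{\s}{\bs{s}}\newcommand{\w}{\bs{w}}\newcommand{\h}{\bs{h}}
\newcommand{\av}{\bs{a}}\newcommand{\bv}{\bs{b}}\newcommand{\vv}{\bs{v}}
\newcommand{\uv}{\bs{u}}\newcommand{\e}{\bs{e}}\newcommand{\opt}{\bs{x}^*}
\newcommand{\A}{\bs{A}}\newcommand{\B}{\bs{B}}\newcommand{\Hm}{\bs{H}}
\newcommand{\G}{\bs{G}}\newcommand{\W}{\bs{W}}\newcommand{\M}{\bs{M}}
\newcommand{\I}{\bs{I}}\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}

\title{Minimizing without Learning the Hessian:\\
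A Stochastic Secant Method with Nearly Linear Sample Cost
under Scalar Curvature Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic quasi-Newton methods evaluate each sampled gradient at two points and
use the difference $\y$ along the step $\s$ to estimate an inverse Hessian. We
show that such an estimate can cost nearly quadratically more samples than the
minimization itself. We consider differentiable convex losses on $\R^d$ whose
mean is strictly convex and has a minimizer. We impose two global conditions on
the scalar $\s^\top\y$: its mean is at most $K$ times the linearization error
along $\s$, and its second moment is at most $\chi$ times its squared mean.
Given bounds on the problem constants, our secant method reaches an optimality
gap $\epsilon$ from
$\widetilde\bigO(\mathrm{poly}(K)(\chi d+\sigma^2/\epsilon))$ samples, with at
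most two gradients per sample. Here, $\sigma^2$ is the gradient variance at the
solution in the best admissible Euclidean norm, which need not be known. No
Lipschitz smoothness or strong convexity is assumed. The scaling of the problem
enters only through a double logarithm, and not at all for quadratic losses.
For convex polynomial losses with log-concave data, $K$ and $\chi$ depend only
on the degree. The term $\chi d$ is necessary. In contrast, on quadratic
problems with $K=2$ and $\chi=4/3$, every method that evaluates each sample at
two points chosen beforehand needs $\Omega(d^2/(\hat\kappa^2+\log d))$ samples
to precondition the Hessian to condition number $\hat\kappa$.
\end{abstract}

\section{Introduction}

In stochastic optimization, an expected loss is minimized using the gradients
of sampled losses. Stochastic gradient descent (SGD) is cheap per iteration, but
its iteration count grows with the condition number. Quasi-Newton methods
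address this by constructing a preconditioner from curvature pairs, each
consisting of a step $\s$ and the corresponding change $\y$ in the gradient.
Without noise, $d$ pairs determine a quadratic in $d$ variables, however badly
it is conditioned.

With small batches, the noise in $\y$ can exceed its mean by a factor of order
$\sqrt d$, even in the best coordinates. Averaging this noise away in each of
$d$ directions takes order $d^2$ samples. This raises two questions. Can a good
inverse Hessian approximation be learned from many fewer samples? If not, can
curvature pairs still remove the effect of conditioning at a cost nearly linear
in $d$? Under two conditions on $\s^\top\y$, we answer the first question
negatively and the second positively.

\subsection{Background}

Schraudolph, Yu, and G\"unter~\cite{schraudolph} formed curvature pairs by
evaluating one batch at two points. Byrd et al.~\cite{byrd} used sampled
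Hessian actions, and Moritz, Nishihara, and Jordan~\cite{moritz} added variance
reduction. Li~\cite{li} designed preconditioners that limit noise
amplification. Irwin and Haber~\cite{irwin} and Berglund, Zhang, and
Johansson~\cite{berglund} replaced the secant equation with a penalty.

Our starting point is the S-BFGS method of Carlon, Espath, and
Tempone~\cite{cet}. They derive an update of the form in~\cite{irwin} from a
Bayesian model, weighting each pair by the inverse trace of the covariance of
$\y$. They report that a conservative matrix can perform better than an
accurate one, and they describe a trade-off between noise and the
preconditioned condition number $\hat\kappa$. Their convergence theorem takes
$\hat\kappa$ as given. It leaves open which values of $\hat\kappa$ the data
allow and whether a small value is needed.

Frostig et al.~\cite{frostig} matched the empirical risk minimizer in one pass,
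after a number of samples that grows at least linearly with the condition
number. Jain et al.~\cite{jain} obtained a square-root dependence for least
squares. Jiang and Pananjady~\cite{jiang} proved instance-optimal bounds under
smoothness and strong convexity in a given norm. Stochastic Newton methods are
asymptotically efficient using sampled second derivatives~\cite{godichon}. For
scalar least squares, one pair reveals the rank-one sample Hessian, so
recursive least squares already avoids the condition number. This fails for
sample Hessians of higher rank.

The closest techniques are the online Newton step~\cite{hazan},
MetaGrad~\cite{metagrad}, and Nesterov's deterministic rank-one method for
minimization in relative scale~\cite[Section 7.4]{nesterov}. MetaGrad, like the
cutting-plane method in~\cite{marsden}, benefits from noise that is small in
each fixed direction. The guarantees of these two methods involve bounds on the
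domain and on the gradients.

\subsection{Contributions}

Theorem~\ref{thm:main} shows that, under conditions \eqref{eq:A1} and
\eqref{eq:A2} below,
\[
\widetilde\bigO\bigl(\mathrm{poly}(K)\,(\chi d+\sigma^2/\epsilon)\bigr)
\]
samples suffice, each used for at most two gradients. Thus, the precision that
governs the cost is that of the scalar $\s^\top\y$, rather than that of the
vector $\y$. Neither condition refers to a norm. They cover problems, such as
quartic regression, that are not smooth and strongly convex in any coordinates.
For quadratic losses, the bound has no dependence on the condition number.

Proposition~\ref{prp:lower} shows that the term $\chi d$ is necessary.
Theorem~\ref{thm:lower} gives quadratic problems on which $\bigO(d\log d)$
samples reduce the gap by any fixed factor. With the same number of samples, no
method in our sampling model attains $\hat\kappa$ below order
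$\sqrt{d/\log d}$. This includes S-BFGS and exact Bayesian inference on its
data.

Several ingredients are borrowed. Proposition~\ref{prp:update} is a form of the
online Newton step inequality, and the damping is Powell's~\cite{powell}. The
initial matrix follows the volume argument of Betke and Henk~\cite{betke}. The
outer loop combines the anchor of SVRG~\cite{svrg} with iterative
refinement~\cite{adil}. Condition~\eqref{eq:A1} and consequences like
Lemma~\ref{lem:geometry} are known in Monge--Amp\`ere theory~\cite{forzani}.
The step that connects them is Lemma~\ref{lem:pair}: by convexity of the
samples, dividing $\y$ by $\s^\top\y+\rho$ controls it in the unknown geometry
of the problem, however long the step.

\subsection{Problem formulation}

Vectors and matrices are written in bold, $\norm{\cdot}$ is the Euclidean or
operator norm, and $\norm{\w}_{\M}^2=\w^\top\M\w$. The letter $C$ denotes a
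sufficiently large absolute constant. Arithmetic is exact.

Let $f(\cdot,\xi)$ be convex and differentiable on $\R^d$, with $f(\x,\xi)$
integrable and $\nabla f(\x,\xi)$ square integrable for every $\x$. We assume
that $F=\E f(\cdot,\xi)$ is strictly convex and has a minimizer $\opt$, and we
write $F^*=F(\opt)$. Define
\begin{align*}
D_\xi(\z,\x)&=f(\z,\xi)-f(\x,\xi)-\nabla f(\x,\xi)^\top(\z-\x),\\
c_\xi(\z,\x)&=(\z-\x)^\top\bigl(\nabla f(\z,\xi)-\nabla f(\x,\xi)\bigr)
=D_\xi(\z,\x)+D_\xi(\x,\z),
\end{align*}
and let $D$ and $c$ be their means. Thus, $c_\xi$ is the value of $\s^\top\y$
for one sample. Our \emph{curvature conditions} are that, for some $K\ge2$ and
$\chi\ge1$ and all $\x,\z$,
\begin{align}
c(\z,\x)&\le K\,D(\z,\x),\tag{A1}\label{eq:A1}\\
\E\, c_\xi(\z,\x)^2&\le\chi\,c(\z,\x)^2.\tag{A2}\label{eq:A2}
\end{align}
Every convex quadratic satisfies \eqref{eq:A1} with $K=2$.

The method receives $K$, $\chi$, a point $\x_0$, a bound
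$\Delta_0\ge F(\x_0)-F^*$, a tolerance $\epsilon\in(0,\Delta_0)$, and two
further numbers. The first is a noise level $\sigma^2$ such that, for
\emph{some} positive-definite matrix $\M$,
\begin{equation}\label{eq:noise}
\E\norm{\nabla f(\opt,\xi)}^2_{\M^{-1}}\le\sigma^2,
\qquad
F(\x)-F^*\le\epsilon\ \Longrightarrow\ \norm{\x-\opt}_{\M}^2\le2\epsilon .
\end{equation}
The matrix $\M$ is not given to the method. For quadratic $F$, one can take
$\M=\nabla^2F$, which yields the classical variance of the empirical risk
minimizer. The second number is an integer $\Lambda\ge1$ such that
\begin{equation}\label{eq:scale}
c(\x+2^{-\Lambda}\uv,\x)\le\epsilon/2,\qquad c(\x+2^{\Lambda}\uv,\x)\ge\Delta_0
\end{equation}
whenever $F(\x)\le F(\x_0)$ and $\norm{\uv}=1$. Such an integer exists by
compactness and strict convexity. If $F$ is $L$-smooth and $\mu$-strongly
convex, one can take $\Lambda=\bigO(\log(2+L/\epsilon+\Delta_0/\mu))$. The cost
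depends on $\Lambda$ only through $\log\Lambda$.

\section{A secant method without a Hessian estimate}

The method works in cycles. A cycle has an anchor $\x$, an estimate $\bv$ of
$-\nabla F(\x)$, and a level $\rho>0$. Within a cycle, we abbreviate
$D(\s)=D(\x+\s,\x)$ and $c(\s)=c(\x+\s,\x)$. To \emph{draw a pair} at $\s$ is
to take $N$ fresh samples and compute
\begin{equation}\label{eq:pair}
\y=\frac1N\sum_{i=1}^N\bigl(\nabla f(\x+\s,\xi_i)-\nabla f(\x,\xi_i)\bigr),
\qquad
\av=\frac{\y}{\s^\top\y+\rho}.
\end{equation}
The denominator has the same form as in S-BFGS, but $\rho$ will be proportional
to a bound on the current optimality gap. The parameters of a cycle are
\begin{gather*}
\ell=\lceil\log_2\Lambda\rceil+2,\qquad m=\lceil\log_2(2d\ell)\rceil,\qquad
T_0=d\ell m,\\
N=\lceil CK^4\chi\rceil,\qquad T=\lceil CK^{12}T_0\rceil,\qquad
\gamma=\frac1{24K^2},\qquad\theta=\frac{\gamma}{25K^4}.
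\end{gather*}

\subsection{Derivation of the update}

Since $F(\x+\s)-F(\x)\approx-\bv^\top\s+D(\s)$, we look for a step on the
hyperplane $\bv^\top\s=\rho$ with $D(\s)$ noticeably smaller than $\rho$. Given
$\B_k=\Hm_k^{-1}\succ0$, we try the shortest step on this hyperplane in the
norm of $\B_k$. We draw a pair there and add a rank-one term:
\begin{equation}\label{eq:update}
\s_k=\frac{\rho\,\Hm_k\bv}{\bv^\top\Hm_k\bv},\qquad
\vv_k=\theta\av_k+(1-\theta\av_k^\top\s_k)\frac{\bv}{\rho},\qquad
\B_{k+1}=\B_k+\vv_k\vv_k^\top .
\end{equation}
Because $\bv/\rho=\B_k\s_k/(\s_k^\top\B_k\s_k)$, the vector $\vv_k$ mixes
$\y_k$ with $\B_k\s_k$, as in damped BFGS.

\begin{prop}\label{prp:update}
Let $\B_0\succ0$ and $\bv^\top\h=\rho$, and set $r_k=\av_k^\top(\s_k-\h)$. Then
\begin{equation}\label{eq:regret}
\sum_{k=0}^{T-1}\bigl(2\theta r_k-\theta^2r_k^2\bigr)
\le\h^\top\B_0\h+\log\frac{\det\B_T}{\det\B_0}.
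\end{equation}
\end{prop}

\begin{proof}
Let $\psi_k$ be the minimum of $\norm{\s}_{\B_k}^2$ on the hyperplane, which is
attained at $\s_k$. Since $\vv_k^\top\s_k=1$, every $\w$ with $\bv^\top\w=0$
satisfies
\[
\norm{\s_k+\w}^2_{\B_{k+1}}=\psi_k+\norm{\w}_{\B_k}^2+(1+\vv_k^\top\w)^2
\ge\psi_k+\frac1{1+\vv_k^\top\Hm_k\vv_k},
\]
where we minimized over all $\w\in\R^d$. The last denominator equals
$\det\B_{k+1}/\det\B_k$, and $1/t\ge1-\log t$. Hence,
$\psi_T\ge T-\log(\det\B_T/\det\B_0)$. Also, $\vv_k^\top\h=1-\theta r_k$, so
$\psi_T\le\h^\top\B_0\h+\sum_k(1-\theta r_k)^2$.
\end{proof}

\subsection{The initial matrix}\label{sec:init}

By \eqref{eq:regret}, the initial matrix need not be a good preconditioner.
It only needs a large enough determinant, while $\h^\top\B_0\h$ stays moderate.

For $j=1,\dots,d$, choose a unit vector $\uv_j$ orthogonal to the previously
constructed $\hat\av_1,\dots,\hat\av_{j-1}$. To \emph{probe} an integer $i$,
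draw $m$ pairs at $\s=2^i\uv_j$. The probe \emph{passes} if at least one pair
has $\s^\top\y\ge\rho$. Probe $i=\Lambda$ first, and abort if it fails.
Otherwise, regard $-\Lambda$ as failed and bisect, keeping a failed lower
endpoint and a passed upper endpoint, until the two are adjacent. This takes at
most $\ell$ probes. At the final upper endpoint, select a pair with
$\s^\top\y\ge\rho$, and call its vectors $\hat\s_j$ and $\hat\av_j$. Finally, set
\[
\B_0=\sum_{j=1}^d\hat\av_j\hat\av_j^\top .
\]
At most $T_0$ pairs are drawn. The matrix $(\hat\av_i^\top\hat\s_j)_{ij}$ is
triangular with diagonal entries at least $1/2$, so $\B_0\succ0$.
Algorithm~\ref{alg:cycle} gives the whole cycle.

\begin{algorithm}
\caption{One secant cycle}\label{alg:cycle}
\begin{algorithmic}
\Procedure{Cycle}{$\x,\bv,\rho$}
\State Construct $\B_0$; \Return $\bs0$ if this aborts or if $\bv=\bs0$
\State $\Hm_0\gets\B_0^{-1}$; draw $k^*$ uniformly from $\{0,\dots,T-1\}$
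\For{$k=0$ to $k^*-1$}
\State Compute $\s_k$, draw a pair at $\s_k$, and form $\vv_k$ by \eqref{eq:update}
\State $\Hm_{k+1}\gets\Hm_k-\Hm_k\vv_k\vv_k^\top\Hm_k/(1+\vv_k^\top\Hm_k\vv_k)$
\EndFor
\State \Return $\s_{k^*}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Consequences of the curvature conditions}

We first show that $D$ behaves like a power of a norm.

\begin{lem}\label{lem:geometry}
Under \eqref{eq:A1}, all $\x,\s,\w,\z$ satisfy
\begin{align}
D\bigl(\x-\s/(2K),\x\bigr)&\le K\,D(\x+\s,\x),\label{eq:reflect}\\
c(\x,\z)&\le3K^2\bigl(c(\x,\w)+c(\w,\z)\bigr).\label{eq:triangle}
\end{align}
\end{lem}

\begin{proof}
Let $\tau=1/(2K)$ and $\varphi(t)=D(\x+t\s,\x)$. By convexity,
\[
c(\x-\tau\s,\x+\s)=(1+\tau)\bigl(\varphi'(1)-\varphi'(-\tau)\bigr)
\ge\varphi(-\tau)/\tau .
\]
Since $\varphi'(1)\le K\varphi(1)$ by \eqref{eq:A1},
\[
D(\x-\tau\s,\x+\s)=\varphi(-\tau)-\varphi(1)+(1+\tau)\varphi'(1)
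\le\varphi(-\tau)+K\varphi(1).
\]
Thus, \eqref{eq:A1} gives $2K\varphi(-\tau)\le K\varphi(-\tau)+K^2\varphi(1)$,
which is \eqref{eq:reflect}.

For \eqref{eq:triangle}, we use the identity
\begin{equation}\label{eq:three}
D(\x',\z)=D(\x',\w)+D(\w,\z)+(\nabla F(\w)-\nabla F(\z))^\top(\x'-\w),
\end{equation}
which also holds for each sample. Take $\x'=\w-\tau(\x-\w)$. The left side is
nonnegative, so \eqref{eq:reflect} yields
\[
(\nabla F(\w)-\nabla F(\z))^\top(\x-\w)\le2K\bigl(KD(\x,\w)+D(\w,\z)\bigr).
\]
Add the same inequality with $\x$ and $\z$ exchanged. The left sides sum to
$c(\x,\z)-c(\x,\w)-c(\w,\z)$, and the right sides sum to at most
$2K^2(c(\x,\w)+c(\w,\z))$.
\end{proof}

The geometry of a cycle is described by the set
\[
\Omega=\{\w:D(\w)\le\rho\},
\]
which is convex and compact and has $\bs0$ in its interior. It is used only in
the analysis.

\begin{lem}[Properties of one pair]\label{lem:pair}
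Assume \eqref{eq:A1} and \eqref{eq:A2}. Draw a pair at any $\s$, fix
$\h\in\Omega$, and let $r=\av^\top(\s-\h)$. Then
\[
\E(\av^\top\h)^2\le16K^4,\qquad\E r^2\le25K^4,\qquad\E r\ge-1.
\]
If $D(\s)\ge\rho/2$ and $D(\h)\le(1-\frac1{2K})D(\s)$, then $\E r\ge\gamma$.
\end{lem}

\begin{proof}
Let $\bar D(\w)$ be the batch average of $D_\xi(\x+\w,\x)$. Since
$D_\xi(\x+\w,\x)=\int_0^1c_\xi(\x+t\w,\x)\,dt/t$, Minkowski's inequality and
\e￼qref{eq:A2} give
\begin{equation}\label{eq:moments}
\E D_\xi^2\le\chi D^2,\qquad
\operatorname{Var}\bar D(\w)\le\frac\chi N D(\w)^2,\qquad
\E\bar D(\w)^2\le2D(\w)^2 .
\end{equation}
The function $\bar D$ is convex and nonnegative, and its gradient at $\s$ is
$\y$. Therefore,
\begin{equation}\label{eq:key}
\y^\top(\s-\w)\ge\bar D(\s)-\bar D(\w),
\qquad\text{and so}\qquad
\av^\top\w\le1+\bar D(\w)/\rho .
\end{equation}
Apply this at $\w=\h$ and at $\w=-\h/(2K)$. By \eqref{eq:reflect} and
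\eqref{eq:moments},
\[
\E(\av^\top\h)^2\le(1+\sqrt2)^2+4K^2(1+\sqrt2K)^2\le16K^4 .
\]
The bound on $\E r^2$ follows because $0\le\av^\top\s\le1$. Moreover,
\eqref{eq:key} gives $r\ge-\bar D(\h)/\rho$, so $\E r\ge-1$.

For the last claim, let $\mathcal E$ be the event that
$\bar D(\s)-\bar D(\h)\ge D(\s)/(4K)$ and $\s^\top\y\le2c(\s)$. By Chebyshev's
inequality, its complement has probability at most $p:=65K^2\chi/N$. On
$\mathcal E$, we have $\s^\top\y+\rho\le(2K+2)D(\s)\le3KD(\s)$, and hence
$r\ge1/(12K^2)$. On the complement, Cauchy--Schwarz gives
\[
\E\bigl[\bar D(\h)1_{\mathcal E^c}\bigr]
\le\rho p+\rho\sqrt{p\chi/N}\le2\rho p .
\]
Thus, $\E r\ge1/(12K^2)-3p\ge\gamma$ by the choice of $N$.
\end{proof}

Let $\bs E$ maximize $|\det\bs E|$ among $d\times d$ matrices with all columns
in $\Omega$.

\begin{lem}[Properties of the initial matrix]\label{lem:init}
Assume \eqref{eq:A1}, \eqref{eq:A2}, and \eqref{eq:scale}. Let
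$F(\x)\le F(\x_0)$ and $\epsilon\le4\rho\le\Delta_0$. There is an event
$\mathcal I$ of probability at least $1/2$, determined by the construction of
$\B_0$, on which the construction does not abort and
$\det(\bs E^\top\B_0\bs E)\ge64^{-d}$. Moreover,
$\E[\w^\top\B_0\w\mid\mathcal I]\le32K^4T_0$ for each $\w\in\Omega$.
\end{lem}

\begin{proof}
If $c(\s)>2\rho$, a pair has $\s^\top\y<\rho$ with probability at most
$4\chi/N\le1/2$. Let $\mathcal I$ be the event that every probe with
$c(\s)>2\rho$ passes. Its probability is at least $1-d\ell2^{-m}\ge1/2$.

On $\mathcal I$, condition \eqref{eq:scale} excludes an abort, and the final
lower endpoint has $c(\hat\s_j/2)\le2\rho$. Then $D(\hat\s_j/4)\le\rho$ by
convexity, so $|\det[\hat\s_1\cdots\hat\s_d]|\le4^d|\det\bs E|$.
Triangularity gives
\[
|\det[\hat\av_1\cdots\hat\av_d]|\;|\det[\hat\s_1\cdots\hat\s_d]|\ge2^{-d},
\]
which proves the determinant bound. Finally, $\w^\top\B_0\w$ is at most the sum
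of $(\av^\top\w)^2$ over all pairs drawn. By Lemma~\ref{lem:pair}, this sum has
mean at most $16K^4T_0$. Conditioning on $\mathcal I$ at most doubles it.
\end{proof}

\section{Convergence and cost analysis}

Throughout this section, we assume \eqref{eq:A1}, \eqref{eq:A2},
\eqref{eq:noise}, and \eqref{eq:scale}. We analyze one cycle, then the sampling
errors outside the cycle, and then the complete method.

Call $(\x,\Delta)$ \emph{valid} if $\epsilon\le\Delta\le\Delta_0$ and
$F(\x)\le\min\{F(\x_0),F^*+\Delta\}$. We always take $\rho=\Delta/4$. For valid
$(\x,\Delta)$ and every $\w$,
\[
-\nabla F(\x)^\top\w=D(\w)+F(\x)-F(\x+\w)\le D(\w)+4\rho .
\]
Applying this at $\w$ and at $-\w/(2K)$, and using \eqref{eq:reflect}, gives
\begin{equation}\label{eq:grad}
|\nabla F(\x)^\top\w|\le6K^2\rho\qquad(\w\in\Omega).
\end{equation}

\begin{lem}[Progress of one cycle]\label{lem:cycle}
Let $(\x,\Delta)$ be valid with $F(\x)-F^*>\Delta/2$, and suppose that
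\begin{equation}\label{eq:anchor}
\sup_{\w\in\Omega}\bigl|(\bv+\nabla F(\x))^\top\w\bigr|\le\frac\rho{8K}.
\end{equation}
With probability at least $\gamma/16$, Algorithm~\ref{alg:cycle} returns a step
$\s$ with $F(\x+\s)\le F(\x)-\rho/(4K)$.
\end{lem}

\begin{proof}
We first construct a comparison step. Let $\h^*=\opt-\x$ and
\[
c^*=c(\h^*)=-\nabla F(\x)^\top\h^*=D(\h^*)+F(\x)-F^* .
\]
Then $c^*>2\rho$. By \eqref{eq:A1}, $c^*\le K(F(\x)-F^*)$, so
$D(\h^*)\le(1-1/K)c^*$. By convexity, $(\rho/c^*)\h^*\in\Omega$, and
\eqref{eq:anchor} gives $\bv^\top\h^*\ge(1-\frac1{8K})c^*>\rho$. Hence,
$\h=\rho\h^*/(\bv^\top\h^*)$ lies on the hyperplane and satisfies
\[
D(\h)\le\frac{1-1/K}{1-1/(8K)}\,\rho\le\Bigl(1-\frac7{8K}\Bigr)\rho .
\]
Call a step $\s$ on the hyperplane \emph{good} if
$D(\s)\le(1-\frac3{8K})\rho$. A good step lies in $\Omega$, so by
\eqref{eq:anchor} it decreases $F$ by at least $\rho/(4K)$. Any other step on
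the hyperplane satisfies the last hypothesis of Lemma~\ref{lem:pair}.

Condition on $\mathcal I$, and imagine that all $T$ updates are performed. By
Lemma~\ref{lem:pair} and the identity $25K^4\theta=\gamma$, the conditional mean
of $2\theta r_k-\theta^2r_k^2$ is at least $-3\theta$ if $\s_k$ is good, and at
least $\theta\gamma$ otherwise. Let $\pi$ be the probability that $\s_{k^*}$ is
good. The left side of \eqref{eq:regret} then has mean at least
$\theta T(\gamma-4\pi)$.

For the right side, let $\w\in\Omega$. By \eqref{eq:grad} and
\eqref{eq:anchor}, $|\bv^\top\w|\le7K^2\rho$. Hence,
$\E(\vv_k^\top\w)^2\le121K^4$ and $\E\,\w^\top\B_T\w\le153K^4T$. Apply this to
the columns of $\bs E$. The inequalities of Hadamard and Jensen, together with
Lemma~\ref{lem:init}, give
\[
\theta T(\gamma-4\pi)\le32K^4T_0+d\log\bigl(64\cdot153K^4T\bigr).
\]
Since $d\log T_0=\bigO(T_0)$, the right side is $\bigO(K^4T_0\log C)$. For large
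$C$, this is at most $\theta\gamma T/2$, because
$\theta\gamma=1/(14400K^8)$. Therefore, $\pi\ge\gamma/8$. The event
$\mathcal I$ has probability at least $1/2$, which finishes the proof.
\end{proof}

Algorithm~\ref{alg:main} repeats the cycle at decreasing levels and checks each
proposed step with fresh samples. For a failure probability $\delta\in(0,1)$,
its parameters are
\begin{gather*}
P=\lceil\log_2(\Delta_0/\epsilon)\rceil,\qquad
J=\lceil CK^3\log(2P/\delta)\rceil,\\
q=\lceil8\log(2PJ/\delta)\rceil,\qquad
n=\lceil CK^{12}(\chi d+\sigma^2/\epsilon)\rceil .
\end{gather*}
The check uses
\[
Z=\nabla f(\x+U\s,\xi)^\top\s ,
\]
where $U$ is independent of $\xi$ and uniform on $[0,1]$. The mean of $Z$ is
$F(\x+\s)-F(\x)$.

\begin{algorithm}
\caption{The stochastic secant method}\label{alg:main}
\begin{algorithmic}
\State $\x\gets\x_0$
\For{$i=0$ to $P-1$}
\State $\Delta\gets2^{-i}\Delta_0$; $\rho\gets\Delta/4$
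\For{$j=1$ to $J$}
\State $\bv\gets$ the average of $-\nabla f(\x,\xi)$ over $n$ fresh samples
\State $\s\gets\Call{Cycle}{\x,\bv,\rho}$
\State Compute $q$ independent averages of $n$ copies of $Z$
\State If more than half are at most $-\rho/(8K)$, set $\x\gets\x+\s$
\EndFor
\EndFor
\State \Return $\x$
\end{algorithmic}
\end{algorithm}

We say that a check \emph{errs} if it accepts a step that increases $F$ or
rejects a step that decreases $F$ by at least $\rho/(4K)$.

\begin{lem}[Sampling errors]\label{lem:sampling}
Let $(\x,\Delta)$ be valid. Then \eqref{eq:anchor} holds with probability at
least $1/2$. For any step $\s$, the check errs with probability at most
$e^{-q/8}$.
\end{lem}

\begin{proof}
Let $\z$ and $\z'$ have optimality gaps at most $\Gamma$, where
$\Gamma\ge\epsilon$. By \eqref{eq:A1} and \eqref{eq:triangle} with
$\w=\opt$,
\begin{equation}\label{eq:diam}
c(\z,\z')\le6K^3\Gamma .
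\end{equation}
The sample version of \eqref{eq:three} reads
\[
(\nabla f(\z,\xi)-\nabla f(\opt,\xi))^\top(\z'-\z)
=D_\xi(\z',\opt)-D_\xi(\z',\z)-D_\xi(\z,\opt).
\]
By \eqref{eq:moments} and \eqref{eq:diam}, its $L^2$ norm is at most
$7K^3\sqrt\chi\,\Gamma$. Next, contract $\z$ and $\z'$ toward $\opt$ by the
factor $\epsilon/\Gamma$. Convexity and \eqref{eq:noise} then give
$\norm{\z'-\z}_{\M}\le3\Gamma/\sqrt\epsilon$. For large $C$,
\[
\omega:=7K^3\sqrt{\chi d/n}+3\sigma/\sqrt{n\epsilon}\le\frac1{128K^3}.
\]

For the first claim, take $\z=\x$ and $\z'=\x+\w$ with $\w\in\Omega$. By
\eqref{eq:grad}, we may take $\Gamma=8K^2\rho$. Write
$-\bv-\nabla F(\x)=\e_1+\e_2$, where $\e_2$ is the average of
$\nabla f(\opt,\xi)$ over the same samples. Let $\bs V$ be the covariance of
$\nabla f(\x,\xi)-\nabla f(\opt,\xi)$, with pseudoinverse $\bs V^+$. Almost
surely, $\e_1$ lies in the range of $\bs V$, and
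$\E\norm{\e_1}_{\bs V^+}^2\le d/n$. We showed that
$\norm{\w}_{\bs V}\le7K^3\sqrt\chi\,\Gamma$ on $\Omega$. Also,
$\E\norm{\e_2}^2_{\M^{-1}}\le\sigma^2/n$. By Cauchy--Schwarz, the supremum in
\eqref{eq:anchor} has mean at most $\omega\Gamma\le\rho/(16K)$. Markov's
inequality gives the claim.

For the second claim, let $\beta=F(\x+\s)-F(\x)$ and
$\Gamma=4\rho+\max\{\beta,0\}$. By convexity, $Z$ lies between
$\nabla f(\x,\xi)^\top\s$ and $\nabla f(\x+\s,\xi)^\top\s$. By the first
paragraph, each of these has $L^2$ norm at most $\sqrt n\,\omega\Gamma$. Thus,
each average is within $4\omega\Gamma$ of $\beta$ with probability at least
$3/4$. By Hoeffding's inequality, this holds for more than half of the averages,
except with probability $e^{-q/8}$. In that case, the check does not err,
because $4\omega\Gamma\le\rho/(16K)+\max\{\beta,0\}$.
\end{proof}

\begin{thm}[Convergence and cost]\label{thm:main}
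Let the losses be convex and differentiable, with square-integrable gradients,
and let $F$ be strictly convex with a minimizer. Assume \eqref{eq:A1} and
\eqref{eq:A2}. Let $\Delta_0\ge F(\x_0)-F^*$ and $0<\epsilon<\Delta_0$, and let
$\sigma$ and $\Lambda$ satisfy \eqref{eq:noise} and \eqref{eq:scale}. With
probability at least $1-\delta$, Algorithm~\ref{alg:main} returns $\x$ with
$F(\x)-F^*\le\epsilon$. It draws
\begin{equation}\label{eq:cost}
\bigO\!\left(K^{19}\,P\,\log^2\!\frac{2KP}{\delta}\;
\Bigl(\chi\,d\,\ell\log(d\ell)+\frac{\sigma^2}{\epsilon}\Bigr)\right)
\end{equation}
samples, where $P=\lceil\log_2(\Delta_0/\epsilon)\rceil$ and
$\ell=\lceil\log_2\Lambda\rceil+2$. Each sample is used for at most two
gradients, at points chosen before it is drawn. The memory is $\bigO(d^2)$, as
is the amortized arithmetic per sample.
\end{thm}

\begin{proof}
Follow the run until a check errs or a level ends with a gap above $\Delta/2$.
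Until then, $F(\x)$ does not increase and $(\x,\Delta)$ is valid. By
Lemma~\ref{lem:sampling}, the run stops for the first reason with probability
at most $PJe^{-q/8}\le\delta/2$.

Within a level, call a proposal successful if it would decrease $F$ by at least
$\Delta/(16K)$ or if the gap is already at most $\Delta/2$. By
Lemmas~\ref{lem:cycle} and~\ref{lem:sampling}, each proposal is successful with
conditional probability at least $\gamma/32$. If no check errs, $8K$ successes
bring the gap to at most $\Delta/2$. For large $C$,
\[
J\gamma/32\ge\max\{16K,\ 8\log(2P/\delta)\}.
\]
By the Chernoff bound, the run therefore stops for the second reason at a given
level with probability at most $\delta/(2P)$. If it never stops, the final gap
is at most $2^{-P}\Delta_0\le\epsilon$.

The number of samples is at most $PJ\bigl((q+1)n+N(T_0+T)\bigr)$, which gives
\eqref{eq:cost}. Each rank-one update costs $\bigO(d^2)$. Orthogonalization and
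inversion cost $\bigO(d^3)$ per cycle, and each cycle is preceded by $n\ge d$
samples.
\end{proof}

\begin{cor}[Quadratic losses]\label{cor:quad}
If every $f(\cdot,\xi)$ is quadratic, the initial matrix can be constructed
without $\Lambda$, and Theorem~\ref{thm:main} holds with $K=\ell=2$. The cost is
then independent of the condition number.
\end{cor}

\begin{proof}
Instead of bisecting, draw $m$ pairs at $\uv_j$ and keep the one with the largest
$\uv_j^\top\y$, aborting if this is zero. Since $\y$ is linear in $\s$, the pair
can be rescaled so that $\hat\s_j^\top\y=\rho$. Except with probability
$2^{-m}$, the largest value is at least $c(\uv_j)/2$, and then
$c(\hat\s_j)\le2\rho$. Inequality \eqref{eq:key} holds for all $\s$
simultaneously, so the first bound of Lemma~\ref{lem:pair} also holds when $\s$
depends on the batch. The proof of Lemma~\ref{lem:init} now applies.
\end{proof}

\begin{cor}[Finite sums]\label{cor:sum}
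In the setting of Theorem~\ref{thm:main}, let $\xi$ be uniform on $n_f$ losses
that can be accessed by index. Then the same accuracy and confidence are
attained with the number of component gradients bounded by \eqref{eq:cost},
with $\sigma^2/\epsilon$ replaced by $n_f$.
\end{cor}

\begin{proof}
Compute $\bv=-\nabla F(\x)$ exactly, and subtract
$(\nabla f(\x,\xi)-\nabla F(\x))^\top\s$ from $Z$. Up to a constant, the new
variable lies in $[0,c_\xi(\x+\s,\x)]$. By \eqref{eq:A2} and \eqref{eq:diam},
Lemma~\ref{lem:sampling} then holds with $\sigma=0$.
\end{proof}

\section{Examples}

Condition \eqref{eq:A1} holds with $K=1+L/\mu$ if $F$ is $L$-smooth and
$\mu$-strongly convex in any norm, known or not. Condition \eqref{eq:A2} is
preserved under sums of losses, by Minkowski's inequality. For quadratic losses
with Hessians $\A_\xi$, it reads
$\E(\s^\top\A_\xi\s)^2\le\chi(\E\,\s^\top\A_\xi\s)^2$. Both conditions hold
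automatically in the following class.

\begin{cor}[Polynomial losses]\label{cor:poly}
Let $f$ be a polynomial of degree at most $p$ in $(\x,\xi)$ that is convex in
$\x$, and let $\xi$ be a log-concave random vector of any dimension. If $F$ is
strictly convex and has a minimizer, Theorem~\ref{thm:main} applies with
$K=4p^2$ and $\chi=C^p$.
\end{cor}

\begin{proof}
Let $\varphi(t)=D(\x+t\s,\x)$. The polynomial $\varphi'$ is nonnegative and
nondecreasing on $[0,1]$. Markov's inequality for polynomials gives
$\varphi''\le2p^2\varphi'(1)$ on this interval. Hence,
$\varphi(1)=\int_0^1\varphi'\ge\varphi'(1)/(4p^2)$, which is \eqref{eq:A1}.
Every polynomial $Q$ of degree at most $p$ in a log-concave vector satisfies
$\E Q^2\le C^p(\E|Q|)^2$~\cite{carbery}. Taking $Q=c_\xi\ge0$ gives
\eqref{eq:A2}.
\end{proof}

For example, let $f(\x,\xi)=\norm{\A_\xi(\x-\opt)}_4^4$, where the entries of
$\A_\xi$ are jointly Gaussian and $\E\A_\xi^\top\A_\xi\succ0$. The Hessian of
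$F$ is unbounded and vanishes at the solution. Nevertheless, $\sigma=0$, and
each halving of the gap bound costs $\widetilde\bigO(d)$ samples.

\section{Lower bounds}

A \emph{pair method} is a randomized algorithm that repeatedly chooses two
points, draws a fresh sample, and observes its gradients at those points. Its
memory and computation are unrestricted. This model includes
Algorithm~\ref{alg:main} and S-BFGS with any batch size, precision estimate,
and acceptance rule.

\subsection{The cost of minimization}

The term $\sigma^2/\epsilon$ is already needed to estimate a Gaussian mean. For
the term $\chi d$, we adapt the Wishart argument of Braverman et
al.~\cite{braverman}.

\begin{prop}\label{prp:lower}
There is an absolute constant $c_1>0$ with the following property. Let $d\ge3$
and $\chi\ge1$. No pair method that draws at most $\chi(d-2)/20$ samples attains
the gap $\epsilon=c_1\Delta_0$ with probability at least $1/2$ on all quadratic
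problems that satisfy \eqref{eq:A2}, $\sigma=0$, and $F(\x_0)-F^*\le\Delta_0$.
\end{prop}

\begin{proof}
Let $\W=\bs Z\bs Z^\top$, where $\bs Z$ is a $d\times(d-1)$ standard Gaussian
matrix. For a fixed unit vector $\bv$ and a small $\mu>0$, set
\[
F(\x)=\tfrac12\x^\top(\W+\mu\I)\x-\bv^\top\x,\qquad\x_0=\bs0 .
\]
Let $f=\chi F$ with probability $1/\chi$, and $f=0$ otherwise. Then
\eqref{eq:A2} holds and $\sigma=0$. By Markov's inequality, with probability at
least $0.9$ there are at most $(d-2)/2$ nonzero samples. Condition on such a
pattern of samples and on the randomness of the method. The method then
observes at most $d-2$ products with $\W$.

Orthonormalize these queries and the output $\x$ in order, padding if needed,
to obtain a $d\times(d-1)$ matrix $\bs U$. After one column of a Wishart matrix
is revealed, its Schur complement is an independent Wishart matrix with one
fewer degree of freedom. By rotational invariance and induction,
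$\det(\bs U^\top\W\bs U)$ is a product of independent chi-squared variables
with $d-1,\dots,1$ degrees of freedom. The least eigenvalue of
$\bs U^\top\W\bs U$ is at least this determinant divided by $\norm{\W}^{d-2}$.
Hence, with probability at least $0.95$, it exceeds some $\lambda>0$ that
depends only on $d$. In that case, $F(\bs0)-F(\x)\le1/(2\lambda)$.

The unit null vector $\vv$ of $\W$, taken with a random sign, is uniform on the
sphere. For an absolute constant $c_0>0$, we therefore have
$c_0\le d(\bv^\top\vv)^2\le1/c_0$ with probability at least $0.95$. As
$\mu\downarrow0$, the quantity $2\mu(F(\bs0)-F^*)$ decreases to
$(\bv^\top\vv)^2$. Set $\Delta_0=1/(c_0\mu d)$ and $c_1=c_0^2/8$. For small
$\mu$, the initial gap lies in $[4\epsilon,\Delta_0]$ with probability at least
$0.9$, and $1/(2\lambda)<\epsilon$. Thus, with probability at least $0.75$, the
problem is admissible and the method fails. Rescaling $F$ gives any prescribed
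$\Delta_0$.
\end{proof}

\subsection{The cost of a preconditioner}

For $\Hm,\A\succ0$, let $\cond(\Hm\A)$ be the ratio of the largest to the
smallest eigenvalue of $\Hm\A$.

\begin{thm}\label{thm:lower}
Let $d\ge4$ and $\hat\kappa\ge1$. There is a family of problems with convex
quadratic losses, $K=2$, $\chi=4/3$, and
$\I\preceq\nabla^2F\preceq17\hat\kappa\I$ with the following property. Any pair
method that, on each of these problems, returns $\Hm\succ0$ with
$\cond(\Hm\nabla^2F)\le\hat\kappa$ with probability at least $1/2$ must draw
\[
\Omega\!\left(\frac{d^2}{\hat\kappa^2+\log d}\right)
\]
samples in the worst case.
\end{thm}

\begin{proof}
Split $\x=(\x_1,\x_2)$ into parts of dimensions $d_1=\lfloor d/2\rfloor$ and
$d_2=d-d_1$. By volume comparison, the operator-norm unit ball of
$\R^{d_2\times d_1}$ contains $2^{d_1d_2}$ matrices $\bs\Theta$ at mutual
distances at least $1/2$. For each of them, define a symmetric $\G$ by
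$\x^\top\G\x=8\hat\kappa\norm{\x_2-\bs\Theta\x_1}^2$, so that
$0\preceq\G\preceq16\hat\kappa\I$. For any fixed $\bv$, let
\[
f(\x,\xi)=\tfrac12\x^\top\bigl(\G+\tfrac16\bs Z\bs Z^\top\bigr)\x-\bv^\top\x,
\]
where $\xi=\bs Z$ is a $d\times6$ standard Gaussian matrix. The Hessian of $F$
is $\A=\I+\G$. For one sample, $\s^\top\y$ has variance $\norm{\s}^4/3$, so
\eqref{eq:A2} holds with $\chi=4/3$.

\emph{A preconditioner identifies $\bs\Theta$.} Given
$\bs\Theta\ne\bs\Theta'$, take a unit vector $\x_1$ with
$\norm{(\bs\Theta-\bs\Theta')\x_1}\ge1/2$. For $\x=(\x_1,\bs\Theta\x_1)$,
\[
\x^\top\A\x=\norm{\x}^2\le2,\qquad
\x^\top\A'\x\ge\norm{\x}^2+2\hat\kappa .
\]
The same holds with the roles reversed, so
$\cond(\A^{-1}\A')\ge(1+\hat\kappa)^2$. A matrix $\Hm$ that worked for both
problems would give $\cond(\A^{-1}\A')\le\hat\kappa^2$. Let $\bs\Theta$ be
uniform on the family. By Fano's inequality, the observations must have mutual
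information $\Omega(d^2)$ with $\bs\Theta$.

\emph{One sample carries little information.} Condition on the past and on the
two query points. Rotate so that these lie in the span of the first two
coordinate vectors, and reveal the first two columns of the sample Hessian.
These columns have blocks $\G_{11}+\W$ and $\G_{21}+\bs V$. Here, $6\W$ is a
$2\times2$ Wishart matrix with six degrees of freedom, so $\E\W^{-1}=2\I$.
Given $\W$, the $d-2$ rows of $\bs V$ are independent $\mathcal N(\bs0,\W/6)$.
Their joint density on $\W\succ0$ is
\[
p(\W,\bs V)\propto(\det\W)^{(5-d)/2}
\exp\bigl(-3\tr\W-3\tr(\bs V\W^{-1}\bs V^\top)\bigr).
\]
Round the three entries of $\G_{11}$ to a grid of mesh $1/(4d)$ and subtract
$\I/(2d)$. The result $\bar\G$ belongs to a fixed set of
$\bigO(\hat\kappa^3d^3)$ matrices, and $\bs R=\G_{11}-\bar\G$ satisfies
$0\preceq\bs R\preceq\I/d$. Let $Q_{\bar\G}$ be the law of $(\bar\G+\W,\bs V)$.
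The relative entropy of the observation with respect to $Q_{\bar\G}$ is
\begin{align*}
\E\log\frac{p(\W,\bs V)}{p(\W+\bs R,\bs V+\G_{21})}
&\le\frac d2\,\E\tr(\W^{-1}\bs R)+3\tr\bs R
+3\,\E\tr(\G_{21}\W^{-1}\G_{21}^\top)\\
&=(d+3)\tr\bs R+6\norm{\G_{21}}_F^2=\bigO(\hat\kappa^2).
\end{align*}
Here, we used $0\le\log\det(\I+\W^{-1}\bs R)\le\tr(\W^{-1}\bs R)$,
$(\W+\bs R)^{-1}\preceq\W^{-1}$, and $\E[\bs V\mid\W]=\bs0$.

Mutual information is at most the mean relative entropy to any fixed law. Take
this law to be the uniform mixture of the $Q_{\bar\G}$, which adds at most the
logarithm of their number. One sample therefore carries conditional information
$\bigO(\hat\kappa^2+\log d)$. The chain rule completes the proof.
\end{proof}

On this family, take $\x_0=\bs0$ and $\M=\A$. Then
\[
\E\norm{\nabla f(\opt,\xi)}_{\M^{-1}}^2\le\frac{d+1}6\norm{\opt}^2
\le\frac{d+1}3\Delta_0 .
\]
By Corollary~\ref{cor:quad}, any fixed fraction of $\Delta_0$ is reached with
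$\bigO(d\log d)$ samples at fixed confidence, for every $\hat\kappa$. Now let
$\hat\kappa$ be a sufficiently small multiple of $\sqrt{d/\log d}$. With that
many samples, no pair method can guarantee to improve the condition number
bound of the identity preconditioner by a factor of $17$.

\section{Conclusion}

We separated two tasks that stochastic quasi-Newton methods usually treat as
one. When each sample provides one curvature pair, learning the Hessian to
within a constant factor can require order $d^2/\log d$ samples. Under two
scalar curvature conditions with bounded constants, minimization requires only
nearly linearly many samples beyond the statistical term. This is consistent
with the observation in~\cite{cet} that a useful matrix need not be close to
the inverse Hessian.

The result concerns Algorithm~\ref{alg:main}, and we prove no comparable upper
bound for S-BFGS itself. Our constants and the exponent of $K$ are large, the
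matrix is dense, and we report no experiments. The curvature conditions are
global; in particular, unregularized logistic regression does not satisfy
\eqref{eq:A1}. Localizing the conditions and adapting to unknown $K$ and $\chi$
are natural next steps.

\end{document}
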